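# Forecasting the Operator-Norm Error of Covariance Estimation from a Pilot Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small pilot sample is a natural way to decide how many observations, or how many rows of a sketch, are needed to estimate a covariance matrix to a given tolerance. However, existing forecasts rescale a bootstrap estimate by a square-root law, and their guarantees require a rapidly decaying spectrum. This paper determines what a Gaussian pilot can predict when the covariance is arbitrary. Given $n$ observations in dimension $d$, we find the best asymptotic factor within which the operator-norm error at any sample size $N\ge n$ can be forecast, including its exact constant. The factor equals 1 precisely when $n^{-1/2}\le N^{-1/2}+d^{-1/2}$, and in unrestricted dimension it grows like $(N/n)^{1/4}/\sqrt8$. A corrected bootstrap that uses only the eigenvalues of the pilot comes arbitrarily close to this factor. Moreover, among forecasts that do not underestimate the error, the method is optimal at every covariance matrix.

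## 1 Introduction

Sample covariance matrices underlie principal component analysis and many randomized algorithms for large matrices. In these applications, accuracy is commonly measured in the operator norm, and cost is governed by the number of samples. The user must therefore choose a sample size before knowing what error it will produce.

There are two standard ways to make this choice. One is to consult a theoretical formula for the error. Sharp formulas are now available (Koltchinskii and Lounici, 2017; Han, 2022; Stojnic, 2026), but they depend on the unknown population spectrum. The other is to draw a pilot of size $n$, estimate its error by the bootstrap, and multiply by $\sqrt{n/N}$ to predict the error at size $N$ (Lopes, Wang and Mahoney, 2019; Lopes, Erichson and Mahoney, 2023). This is fully data-driven, but in high dimensions the square-root law can be wrong by an arbitrarily large factor.

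It has remained unclear whether this failure can be repaired, or whether the pilot lacks the necessary information. The aim of this paper is to resolve that question for Gaussian data.

### 1.1 Preliminaries on Covariance Estimation and Sketching

**Covariance estimation.** Let $X_1,X_2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, where $\Sigma\ne0$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d\ge0$. Write $\hat\Sigma_N=\frac1N\sum_{i\le N}X_iX_i^\top$. The operator norm is $\|\cdot\|$, and the effective rank is $r(\Sigma)=\operatorname{tr}\Sigma/\sigma_1$.

**Sketching.** Let $A$ be any deterministic matrix, and let $S$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries. Then $(SA)^\top SA$ has the law of $\hat\Sigma_N$ with $\Sigma=A^\top A$. Hence our results apply to Gaussian sketches of every input matrix.

### 1.2 The Forecasting Problem

Fix $\alpha\in(0,1)$, and define the error quantile
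$$q_N(\Sigma)=\inf\{q:\ \mathbb P(\|\hat\Sigma_N-\Sigma\|\le q)\ge1-\alpha\}.$$

**Problem formulation.** A *forecast* $\tilde q$ is any function of the pilot $X_1,\dots,X_n$, possibly randomized. We seek the smallest $C$ for which some forecast satisfies
$$q_N(\Sigma)\le\tilde q\le C\,q_N(\Sigma)\tag{1.1}$$
with high probability for every $\Sigma$. The left inequality protects the user's tolerance, and the right one limits wasted samples.

### 1.3 Main Contributions and Related Work

Put $k=\sqrt{N/n}$ and $y_0=(1+4N/\sqrt{nd})^{1/2}$. We show that the optimal factor in (1.1) is asymptotically
$$F(n,N,d)=1+\max_{y\ge y_0}\frac{(y-1)\,(2k-1-y)_+^2}{4k\,(y^2+2k-1)}.\tag{1.2}$$
In particular, there is a sharp horizon for consistent forecasting:
$$F(n,N,d)=1\quad\Longleftrightarrow\quad\frac1{\sqrt n}\le\frac1{\sqrt N}+\frac1{\sqrt d}.\tag{1.3}$$
Thus a pilot with $n\ge d$ predicts the entire error curve. By contrast, if the dimension is unrestricted, even the error at $N=1.01n$ cannot be forecast consistently. We also identify the unavoidable loss at each individual $\Sigma$, and give one method that approaches it simultaneously for all $\Sigma$ and $N$. To our knowledge, neither the horizon nor the optimal factor has been determined before.

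The closest methodological results are those of Lopes, Erichson and Mahoney (2023) and Lopes (2022). They approximate the full error distribution and allow non-Gaussian data, but their theorems concern the current sample size and assume $\sigma_j\asymp j^{-2\beta}$ with $\beta>1/2$.

The closest probabilistic result is that of Han (2022), which we use. It gives the error to first order for a known $\Sigma$. Han also observed that a spike added to the identity affects this error only above a threshold different from that of Baik, Ben Arous and Péché (2005); see also Bandeira et al. (2024). Condition (1.3) compares these two thresholds at different sample sizes, and our results show that this comparison governs all covariance matrices and all forecasts.

**Other related work.** El Karoui and Purdom (2019) study failures of the bootstrap in high dimensions. Modified bootstraps handle linear spectral statistics (Lopes, Blandino and Aue, 2019) and spectral edges (Ding, Hu and Xie, 2026). Spectrum estimators (El Karoui, 2008; Kong and Valiant, 2017) recover the bulk of the spectrum, whereas a single eigenvalue can change $q_N$ to first order.

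## 2 Method for Forecasting

**Intuition.** Let $g(p)=(p+\sqrt{p^2+4p})/2$. For $s>\sigma_1$, define
$$\Psi(s;\Sigma)=\sum_{i=1}^d\frac{\sigma_i}{s-\sigma_i},\qquad E_N(s;\Sigma)=s\,g\Big(\frac{\Psi(s;\Sigma)}N\Big),\qquad e_N(\Sigma)=\inf_{s>\sigma_1}E_N(s;\Sigma).$$
When $r(\Sigma)$ is large, we have $q_N(\Sigma)\approx e_N(\Sigma)$. Hence the single function $\Psi$ determines the whole error curve.

The pilot reveals $\Psi(s;\Sigma)$ above a *detection level* $s_n=s_n(\Sigma)>\sigma_1$, defined by
$$\sum_{i=1}^d\frac{\sigma_i^2}{(s_n-\sigma_i)^2}=n.\tag{2.1}$$
It cannot rule out an additional eigenvalue just below $s_n$. A cautious forecast should therefore minimize only over $s\ge s_n$, which inflates the answer by the factor
$$\Gamma_{n,N}(\Sigma)=\frac{\inf_{s\ge s_n}E_N(s;\Sigma)}{e_N(\Sigma)}\ \ge1.$$

**Correcting the bootstrap.** We estimate the restricted minimum by inverting the Marčenko–Pastur equation, a technique familiar from Silverstein and Choi (1995) and Mestre (2008). The bootstrap is used to estimate the ratio $q_N/e_N$, which matters when the effective rank is small.

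> **Algorithm 1 (Corrected bootstrap forecast).**
>
> **Input:** The pilot, a target size $N\ge n$, and a slack $\eta\in(0,1)$.
>
> 1. Compute the eigenvalues $\ell_1\ge\dots\ge\ell_n$ of $K=(X_i^\top X_j/n)_{i,j\le n}$. For $x>\ell_1$, let $\hat s(x)=\big(\frac1n\sum_j(x-\ell_j)^{-1}\big)^{-1}$.
> 2. Compute
> $$\hat e_N=\inf\Big\{\hat s(x)\,g\big(\Psi(x;\hat\Sigma_n)/N\big):\ x>\ell_1,\ \ x-\ell_1\ge\eta^2\hat s(x)\Big\}.$$
> 3. Obtain $q_N(\hat\Sigma_n)$ by drawing bootstrap samples of size $N$ from $\mathcal N(0,\hat\Sigma_n)$.
>
> **Return:** $\hat q_N=\hat e_N\cdot q_N(\hat\Sigma_n)/e_N(\hat\Sigma_n)$.

**Remarks.** The constraint in Step 2 is an empirical substitute for $s\ge s_n$. In the analysis, Step 3 returns the exact bootstrap quantile, which simulation can approximate to any accuracy.

## 3 Computational Considerations

**Access to data.** After Step 1, which costs $O(n^2d+n^3)$ operations, the algorithm uses only $\ell_1,\dots,\ell_n$. In sketching, it never revisits the input matrix.

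**Cost of a long horizon.** Put $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$. A bootstrap error has the law of $\|L^{1/2}(W/N-I_n)L^{1/2}\|$, where $W$ is a standard $n\times n$ Wishart matrix with $N$ degrees of freedom. By Bartlett's decomposition, each replicate costs $O(n^3)$ regardless of $N$ and $d$. The remaining work consists of two scalar minimizations.

## 4 Theory

**Theoretical setup.** All limits are taken as $n\to\infty$, with $\alpha$ and $\eta$ fixed. The dimension $d$, the target $N\ge n$, and the matrix $\Sigma$ may depend on $n$ arbitrarily. A forecast is called *safe* if
$$\inf_\Sigma\mathbb P_\Sigma\big(\tilde q\ge(1-\epsilon)q_N(\Sigma)\big)\to1\quad\text{for every }\epsilon>0.$$

The first two results show that Algorithm 1 loses essentially the factor $\Gamma_{n,N}(\Sigma)$, and that no safe forecast can reliably lose less.

**Theorem 1.** *Fix $\epsilon>0$. With probability tending to 1, uniformly over $d$ and $\Sigma$,*
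$$(1-\epsilon)\,\Gamma_{n,N}(\Sigma)\ \le\ \frac{\hat q_N}{q_N(\Sigma)}\ \le\ \frac{1+\epsilon}{1-\eta}\,\Gamma_{n,N}(\Sigma)\qquad\text{for all }N\ge n.$$

**Theorem 2.** *If $\tilde q$ is safe, then for every sequence of matrices $\Sigma$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \mathbb P_\Sigma\big(\tilde q\ge(1-\epsilon)\,\Gamma_{n,N}(\Sigma)\,q_N(\Sigma)\big)>0.$$

The next result evaluates the worst case. It also shows that a fixed confidence level above one half does not permit a smaller constant factor.

**Theorem 3.** *Let $F=F(n,N,d)$ be as in (1.2).*

*(a) For all $n\le N$ and all $d$, we have $(1-1/n)F\le\sup_\Sigma\Gamma_{n,N}(\Sigma)\le F$.*

*(b) If $C$ is a constant with $1\le C<\liminf F$, then every forecast satisfies*
$$\limsup_{n\to\infty}\ \inf_\Sigma\ \mathbb P_\Sigma\big(q_N(\Sigma)\le\tilde q\le Cq_N(\Sigma)\big)\le\tfrac12.$$

**Corollary 1.** *There is a forecast with $\tilde q/q_N(\Sigma)\to1$ in probability, uniformly over $\Sigma$, if and only if $F\to1$. When $d/n\to\delta\in(0,\infty)$ and $N/n\to\kappa\in[1,\infty]$, this happens if and only if $\delta^{-1/2}+\kappa^{-1/2}\ge1$.*

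**Remarks.** Because Theorem 1 holds simultaneously in $N$, it permits a data-dependent sample size. If $\hat N$ is the first $N\ge n$ at which $\hat q_N$ is below a tolerance, then $q_{\hat N}(\Sigma)$ meets that tolerance up to a factor $1+o_{\mathbb P}(1)$.

The proofs appear in the appendix. The main difficulty in Theorem 1 is to analyze the pilot without restricting $d/n$ or the spectrum. For this we use rank-one spherical integrals, whose connection with the Stieltjes transform was established by Guionnet and Maïda (2005). The lower bounds build on the undetectability of subcritical spikes (Onatski, Moreira and Hallin, 2013) and the conditioned second moment method (Perry et al., 2018). For Theorem 3(b), we also mask the large spike with a random number of small ones.

## 5 Examples

The following comparisons are calculated from the formulas above, without simulation.

**Flat spectra.** Let $\Sigma$ be a projection of rank $m\to\infty$. Then $q_N\sim2\sqrt{m/N}+m/N$. Even if it is given the true $q_n$, the square-root rule overestimates $q_N$ by the factor
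$$\frac{2+\sqrt{m/n}}{2+\sqrt{m/N}}.$$
As $m$ varies, this ranges between 1 and $\sqrt{N/n}$, so no constant recalibration removes the discrepancy. In unrestricted dimension, the comparison is approximately as follows.

| $N/n$ | 2 | 10 | 100 |
|---|---|---|---|
| Square-root rule, with $m\gg N$ | 1.41 | 3.16 | 10 |
| Optimal factor $F$, over all $\Sigma$ | 1.004 | 1.09 | 1.48 |

**Long horizons.** Suppose $N/n\to\infty$. If $d/n\to\delta\ge1$, then $F\to(\delta^{1/4}+\delta^{-1/4})/2$. If $d\ge4N$, the maximum in (1.2) is asymptotically attained at $y=\sqrt{2k+1}$, and $F\sim(N/n)^{1/4}/\sqrt8$.

**Slowly decaying spectra.** Equation (2.1) and inequality (A.1) below give
$$\Gamma_{n,N}(\Sigma)\le\frac{s_n}{\sigma_1}\le1+\frac{\|\Sigma\|_F}{\sigma_1\sqrt n}.$$
Hence, if $\sigma_j\asymp j^{-2\beta}$ with $\beta>1/4$, every horizon can be forecast consistently in every dimension.

## 6 Conclusion

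We have determined how accurately a Gaussian pilot can forecast the operator-norm error of a larger sample, both at each covariance matrix and in the worst case. The obstruction is an eigenvalue that is too weak to detect at size $n$, but strong enough to affect the error at size $N$. Our guarantees are asymptotic and concern the relative accuracy of the quantile. Rates of convergence, exact coverage, and non-Gaussian data are not addressed.

## A Proofs

Section A.1 proves the main results, using lemmas that are stated and proved in Sections A.2–A.4.

### A.1 Proofs of the main results

#### A.1.1 Notation and known facts

A statement is uniform in $\Sigma$ if it holds along every sequence of matrices, and we pass to subsequences freely. We take $\Sigma$ diagonal and rescale it when convenient. The pilot data matrix is then $Z\Sigma^{1/2}$, where $Z\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. The argument $\Sigma$ is sometimes omitted.

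The function $g$ is increasing and concave, with $g(0)=0$ and $g(p)^2=p(1+g(p))$. In particular, $g(cp)/g(p)$ lies between 1 and $c$. Since $\Psi$ is decreasing,
$$E_N(cs)\le c\,E_N(s)\qquad(c\ge1,\ s>\sigma_1).\tag{A.1}$$
Chebyshev's inequality gives $\operatorname{tr}\hat\Sigma_n/\operatorname{tr}\Sigma\to1$ in probability. We also use two known results, in which $C$ is an absolute constant.

**Fact 1** (Koltchinskii and Lounici, 2017). *We have $\mathbb E\|\hat\Sigma_N-\Sigma\|\le C\big(\sqrt{\sigma_1\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N\big)$.*

**Fact 2** (Han, 2022, Theorem 1.1). *Suppose $\sigma_1=1$, and put $r=r(\Sigma)$. For $\zeta\sim\mathcal N(0,I_d)$, let*
$$V=\max_{\|v\|_2\le1}(2ab+b^2),\qquad a=\|\Sigma^{1/2}v\|_2,\quad b=|\zeta^\top\Sigma^{1/2}v|/\sqrt N.$$
*For every $x\ge1$, with probability at least $1-e^{-x}$,*
$$\big|\,\|\hat\Sigma_N-\Sigma\|/\mathbb EV-1\big|\le C\big(\sqrt{x/r}+x/r\big).$$

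#### A.1.2 Proof of Theorem 1

By Lemma 6, the ratio $\hat e_N/(\Gamma_{n,N}(\Sigma)e_N(\Sigma))$ lies between $1-o_{\mathbb P}(1)$ and $(1-\eta)^{-1}+o_{\mathbb P}(1)$, uniformly in $N$. It therefore suffices to show
$$\sup_{N\ge n}\Big|\frac{q_N(\hat\Sigma_n)/e_N(\hat\Sigma_n)}{q_N(\Sigma)/e_N(\Sigma)}-1\Big|=o_{\mathbb P}(1).\tag{A.2}$$
Normalize $\sigma_1=1$. If $r(\Sigma)\to\infty$, Fact 1 gives $\|\hat\Sigma_n\|=O_{\mathbb P}(1+r(\Sigma)/n)$. Hence $r(\hat\Sigma_n)\to\infty$ in probability, and Lemma 3 gives (A.2).

If $r(\Sigma)$ is bounded, then $\|\hat\Sigma_n-\Sigma\|$ and $\operatorname{tr}(\hat\Sigma_n-\Sigma)$ tend to zero in probability. Applying Lemma 4 along almost surely convergent subsequences gives (A.2). ∎

#### A.1.3 Proof of Theorem 2

Normalize $s_n=1$, and fix $t\in(0,1)$ with $t^2>1-\epsilon$. If $\sigma_1\ge t$, then (A.1) gives $\Gamma_{n,N}\le1/t$, and the claim follows from safety.

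Suppose instead that $\sigma_1<t$. Then (2.1) gives $\operatorname{tr}\Sigma\ge(1-t)^2n$. Define
$$a_i=\frac{\sigma_i}{t-\sigma_i},\qquad b_i=\frac{a_i}{\sum_ja_j^2}.$$
Since $a_i\ge t^{-1}\sigma_i/(1-\sigma_i)$, we have $\sum_ib_i^2=1/\sum_ia_i^2\le t^2/n$.

Let $u$ have independent entries $\pm\sqrt{b_i}$ with uniform signs, and put
$$\Sigma'=\Sigma+\Sigma^{1/2}uu^\top\Sigma^{1/2}.$$
The spectrum of $\Sigma'$ does not depend on the signs. Its largest eigenvalue is $t$, because $\sum_i\sigma_ib_i/(t-\sigma_i)=1$. Since $\Sigma'\succeq\Sigma$, inequality (A.1) gives
$$e_N(\Sigma')\ge\inf_{s>t}E_N(s;\Sigma)\ge t\,\Gamma_{n,N}(\Sigma)\,e_N(\Sigma).$$
Both effective ranks diverge, so Lemma 3 yields $q_N(\Sigma')\ge(t-o(1))\Gamma_{n,N}(\Sigma)q_N(\Sigma)$.

A pilot from $\Sigma'$ can be written as $(Z+\xi u^\top)\Sigma^{1/2}$ with $\xi\sim\mathcal N(0,I_n)$. By safety, the event $\{\tilde q\ge tq_N(\Sigma')\}$ has probability tending to 1 under this mixture. Lemma 1, with $D=I_n$, $\tau=t^2/n$ and $\theta=t$, shows that its probability under $\Sigma$ stays bounded away from zero. ∎

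#### A.1.4 Proof of Theorem 3(a)

**Flat spectra.** For $\omega>0$, put $c=\omega/k$ and define
$$E^\circ(s)=s\,g\big(c^2/(s-1)\big),\qquad s>1.$$
If $\Sigma$ is a projection of rank $\omega^2n$, then $E_N=E^\circ$ and $s_n=1+\omega$.

The variable $G=g(c^2/(s-1))$ decreases with $s$ and satisfies $s=1+c^2(1+G)/G^2$. Thus $E^\circ=G+c^2/G+c^2$. It follows that $E^\circ$ decreases up to $s=2+c$, where it equals $2c+c^2$, and increases afterwards.

Put $y=(1+4k^2/\omega)^{1/2}$. The condition $1+\omega>2+c$ is equivalent to $y<2k-1$. When it fails, define $R(\omega)=1$. When it holds, define
$$R(\omega)=\frac{E^\circ(1+\omega)}{2c+c^2}=\frac{(1+\omega)(1+y)}{2(\omega+2k)}=1+\frac{(y-1)(2k-1-y)^2}{4k(y^2+2k-1)},\tag{A.3}$$
where the last step substitutes $\omega=4k^2/(y^2-1)$. A projection of rank $\omega^2n$ has $\Gamma_{n,N}=R(\omega)$, and $F=\sup_{\omega\le\sqrt{d/n}}R(\omega)$.

The function $R$ is continuous and equals 1 on $(0,1]$. By the middle expression in (A.3), $R(\omega)/\omega$ is nonincreasing. Hence, for $\omega\ge1$, rounding $\omega^2n$ down to an integer multiplies $R$ by at least $1-1/n$. This proves the lower bound.

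**General spectra.** Given $\Sigma$, put $a_i=\sigma_i/(s_n-\sigma_i)$ and $\omega=\frac1n\sum_ia_i$. Since $\sum_ia_i^2=n$, we have $\omega\le\sqrt{d/n}$. Rescale $\Sigma$ so that $s_n=1+\omega$.

Under the weights $a_i/(n\omega)$, the mean of the $a_i$ is $1/\omega$. For $\sigma_1<s\le s_n$, Jensen's inequality therefore gives
$$\Psi(s)=\sum_i\frac{s_na_i}{s-(s_n-s)a_i}\ \ge\ \frac{s_nn\omega}{s-(s_n-s)/\omega}=\frac{n\omega^2}{s-1},$$
with all denominators positive. Thus $E_N\ge E^\circ$ on $(\sigma_1,s_n]$, with equality at $s_n$. Consequently,
$$\Gamma_{n,N}(\Sigma)\le\frac{E^\circ(s_n)}{\inf_{1<s\le s_n}E^\circ(s)}=R(\omega)\le F.\qquad∎$$

#### A.1.5 Proof of Theorem 3(b)

Choose $C<C'<\liminf F$. Along subsequences, there are integers $m\le d$ such that $\omega=\sqrt{m/n}$ is bounded and $R(\omega)\ge C'$. To see this, consider three cases.

- If $d/n$ is bounded, it follows from the proof of part (a).
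- If $k$ is bounded, it follows from the same proof, since $R(\omega)\to1$ uniformly as $\omega\to\infty$.
- If both diverge, take $\omega$ near a large constant, since $R(\omega)\to(1+\omega)/(2\sqrt\omega)$ as $k\to\infty$.

We work in $\mathbb R^m$, padding with zeros. Fix $t<1$ with $t^2C'>C$, and fix $h\in(0,1)$ with $h\omega\le1/4$ for all $n$.

**Masking a spike.** Let $u$ be uniform on $\{\pm\sqrt{t\omega/m}\}^m$. Lemma 1 applies with $D=I_n$, $\tau=t^2/n$ and $\theta=t$. Let $\mu_y$ be the law of $\sqrt y\,\xi u^\top$, with $\xi$ conditioned as in that lemma, and let $\gamma$ be the law of $Z$.

The sequences $(y^j)_{j\ge0}$ with $0<y<h$ span a dense subspace of $c_0$. Indeed, an $\ell_1$ sequence annihilating them defines a power series that vanishes on $(0,h)$, and so it is zero. We can therefore make $\sup_{j\ge0}|t^j-\sum_lc_ly_l^j|$ arbitrarily small, using $y_1,\dots,y_J\in(0,h)$ and real $c_1,\dots,c_J$ that do not depend on $n$.

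In the notation of Lemma 1,
$$\mathbb E\Big(L_t-\sum_lc_lL_{y_l}\Big)^2=\sum_jw_j\Big(t^j-\sum_lc_ly_l^j\Big)^2,$$
and $\sum_jw_j$ is bounded. Hence, for any fixed $\epsilon>0$, we can arrange that for all large $n$,
$$\Big\|\Big(\mu_t-\sum_lc_l\mu_{y_l}\Big)*\gamma\Big\|_1\le\epsilon,\qquad\Big|1-\sum_lc_l\Big|\le\epsilon.$$
Here $*$ is convolution, and $\|\cdot\|_1$ is the total variation norm of a signed measure.

Let $M_1,\dots,M_J$ be independent and uniform on $\{1,\dots,M\}$. Let $\nu$ be the law of a sum of independent matrices, of which $M_l$ are drawn from $\mu_{y_l}$. Convolving $\nu$ with $\mu_{y_l}$ shifts $M_l$ by one, so $\|\mu_{y_l}*\nu-\nu\|_1\le2/M$. For a sufficiently large constant $M$, this gives
$$\|\mu_t*\nu*\gamma-\nu*\gamma\|_1\le2\epsilon+\frac2M\sum_l|c_l|\le3\epsilon.\tag{A.4}$$

There are at most $JM+1$ copies of $\xi$, so removing their conditioning changes each law by $o(1)$. The two laws in (A.4) then become those of pilots with random covariance matrices
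$$\Sigma_1=\Sigma_0+tuu^\top,\qquad\Sigma_0=I_m+\sum_{l\le J}\sum_{i\le M_l}y_lu_{li}u_{li}^\top,$$
where the $u_{li}$ are independent copies of $u$.

**Separating the errors.** The vectors $u_{li}$ have pairwise inner products $O_{\mathbb P}(n^{-1/2})$, and $y_l\|u_{li}\|_2^2\le1/4$. Thus $\|\Sigma_0-I_m\|\le1/2$ with probability tending to 1.

On this event, evaluate $\Psi$ at $s=2+\omega/k$, the minimizer for $I_m$. Passing from $I_m$ to $\Sigma_0$ changes at most $JM$ of its $m$ terms, each by a factor of at most 3. Hence
$$e_N(\Sigma_0)\le(1+o(1))\,e_N(I_m).$$
On the other hand, $\Sigma_1\succeq I_m$ and $\|\Sigma_1\|\ge1+t^2\omega\ge t^2s_n(I_m)$. By (A.1),
$$e_N(\Sigma_1)\ge t^2C'e_N(I_m).$$
Both effective ranks diverge on the same event, so Lemma 3 transfers these bounds to $q_N$.

Now compare $\tilde q$ with $\frac12(C+t^2C')e_N(I_m)$. For large $n$, outside an event of probability $o(1)$, this test identifies the correct prior whenever (1.1) holds. By (A.4), its two success probabilities sum to at most $1+3\epsilon/2+o(1)$. Since $\epsilon$ is arbitrary, the claim follows. ∎

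#### A.1.6 Proof of Corollary 1

Theorem 1 is uniform in $\Sigma$ for each fixed $\eta$ and $\epsilon$, so it remains true when both decrease to zero sufficiently slowly. With Theorem 3(a), this proves sufficiency.

If $F\not\to1$, take a subsequence with $\liminf F>1$. A consistent forecast, multiplied by a constant slightly larger than 1, would contradict Theorem 3(b).

Finally, $R$ extends continuously to $(\omega,k)\in[0,\infty)\times[1,\infty]$, and it exceeds 1 exactly when $\omega(1-1/k)>1$. This gives the last assertion. ∎

### A.2 Intermediate results

**Lemma 1.** *Let $Z$ be a standard Gaussian matrix, let $\xi\sim\mathcal N(0,D)$, and let $u$ be a symmetric random vector, all independent. Suppose that an independent copy $u'$ satisfies $\mathbb Ee^{\lambda u^\top u'}\le e^{\tau\lambda^2/2}$ for all $\lambda$. Fix $\theta<1$, and suppose $\mathcal G=\{\tau\xi^\top D\xi\le\theta\}$ has probability $p\to1$.*

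*For $y\in[0,1]$, let $L_y$ be the density of $Z+\sqrt y\,\xi u^\top$ given $\mathcal G$, relative to the law of $Z$. Then*
$$\mathbb E[L_y(Z)L_{y'}(Z)]=\sum_{j\ge0}w_j(yy')^j,\qquad w_j\ge0,\qquad\sum_jw_j\le\frac1{p\sqrt{1-\theta}}.$$
*Moreover, if functions $\phi$ with values in $[0,1]$ satisfy $\mathbb E\phi(Z+\xi u^\top)\ge1/2$ for large $n$, then $\liminf\mathbb E\phi(Z)>0$.*

*Proof.* Put $T=u^\top u'$, and let $\xi'$ be an independent copy of $\xi$, with corresponding event $\mathcal G'$. The Gaussian shift formula gives
$$\mathbb E[L_yL_{y'}]=\mathbb E\big[\exp(\sqrt{yy'}\,T\xi^\top\xi')\mid\mathcal G\cap\mathcal G'\big].$$
By symmetry, $\exp$ may be replaced with $\cosh$, which yields the series.

At $y=y'=1$, drop the indicator of $\mathcal G'$ and integrate over $\xi'$. With an independent $G\sim\mathcal N(0,1)$, this gives
$$p\sum_jw_j\le\mathbb Ee^{\theta T^2/(2\tau)}=\mathbb Ee^{\sqrt{\theta/\tau}\,GT}\le\mathbb Ee^{\theta G^2/2}=(1-\theta)^{-1/2}.$$
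Lastly, the Cauchy–Schwarz inequality gives $1/2\le1-p+(\mathbb EL_1^2\cdot\mathbb E\phi(Z))^{1/2}$. ∎

**Lemma 2.** *Suppose $\sigma_1\le1$, and fix $h>0$.*

*(a) If $\Sigma'\succeq0$, $\|\Sigma'-\Sigma\|\to0$ and $\operatorname{tr}\Sigma'/\operatorname{tr}\Sigma\to1$, then $\Psi(s;\Sigma')/\Psi(s;\Sigma)\to1$ uniformly over $s\ge1+h$.*

*(b) Let $\tilde\Psi$ be a random function such that $s\tilde\Psi(s)$ is nonincreasing on $(1,\infty)$, with limit $(1+o_{\mathbb P}(1))\operatorname{tr}\Sigma$ at infinity. If $\tilde\Psi(s)/\Psi(s)\to1$ in probability for each fixed $s>1$, then the convergence is uniform over $s\ge1+h$.*

*Proof.* For (a), write $s\Psi(s)=\operatorname{tr}\Sigma+\sum_i\sigma_i^2/(s-\sigma_i)$. For $\sigma\le1+h/2$ and $s\ge1+h$, the derivative of $\sigma^2/(s-\sigma)$ in $\sigma$ is at most $C_h\sigma$. By Weyl's inequality, the sum changes by at most
$$C_h\|\Sigma'-\Sigma\|(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')=o(\operatorname{tr}\Sigma).$$

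For (b), put $\beta=1/s$. On $[0,1/(1+h)]$, the function
$$\frac{s\Psi(s)}{\operatorname{tr}\Sigma}=\sum_i\frac{\sigma_i/\operatorname{tr}\Sigma}{1-\beta\sigma_i}$$
is at least 1, and is bounded and Lipschitz with constants depending only on $h$. Convergence on a finite grid in $\beta$, together with monotonicity, gives the claim. ∎

### A.3 Lemmas for the error at sample size $N$

**Lemma 3.** *If $r(\Sigma)\to\infty$, then $\sup_N|q_N(\Sigma)/e_N(\Sigma)-1|\to0$.*

*Proof.* Normalize $\sigma_1=1$. By Fact 2, it suffices to prove $\mathbb EV/e_N\to1$ uniformly in $N$. Put $\tilde\Psi(s)=\sum_i\zeta_i^2\sigma_i/(s-\sigma_i)$ and $p=\tilde\Psi(s)/N$. We first show that, almost surely,
$$V=\inf_{s>1}s\,g(\tilde\Psi(s)/N).\tag{A.5}$$

The Cauchy–Schwarz inequality gives $b^2\le p(s-a^2)$. Hence $2ab+b^2$ is at most the quadratic form of
$$\begin{pmatrix}0&\sqrt p\\\sqrt p&p\end{pmatrix}$$
at the vector $(a,\sqrt{s-a^2})$. The top eigenvalue of this matrix is $g(p)$, so $V\le sg(p)$.

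Equality holds throughout if $v$ is the unit vector proportional to $(sI-\Sigma)^{-1}\Sigma^{1/2}\zeta$, provided that $a^2=s/(2+g(p))$. For this choice of $v$, we have $a^2\to1$ as $s\downarrow1$, while $s/(2+g(p))\le s/2$. As $s\to\infty$, we have $a^2\le1$, while $s/(2+g(p))\to\infty$. Some intermediate $s$ therefore gives equality, which proves (A.5).

By (A.5) and Jensen's inequality, $\mathbb EV\le e_N$. For the reverse direction, note that
$$\operatorname{var}\frac{\tilde\Psi(s)}{\Psi(s)}\le\frac{2s}{(s-1)r(\Sigma)},\qquad\operatorname{var}\frac{\sum_i\sigma_i\zeta_i^2}{\operatorname{tr}\Sigma}\le\frac2{r(\Sigma)}.$$
Thus Lemma 2(b) applies. Since (A.1) also holds with $\tilde\Psi$, we get $V\ge(1-o_{\mathbb P}(1))e_N/(1+h)$ for every fixed $h>0$, uniformly in $N$. As $V\ge0$, this gives the required lower bound on $\mathbb EV$. ∎

**Lemma 4.** *Suppose $\sigma_1=1$ and $\operatorname{tr}\Sigma=O(1)$. Let $\Sigma'\succeq0$ satisfy $\|\Sigma'-\Sigma\|\to0$ and $\operatorname{tr}(\Sigma'-\Sigma)\to0$. Then $e_N(\Sigma')/e_N(\Sigma)\to1$ and $q_N(\Sigma')/q_N(\Sigma)\to1$, uniformly over $N\ge n$.*

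*Proof.* By (A.1), restricting the infimum in either $e_N$ to $s\ge1+h$ changes it by a factor of at most $1+h+o(1)$. The first assertion then follows from Lemma 2(a).

For the second, take any sequence $N\ge n$. Since $q_N$ depends only on the spectrum, Weyl's inequality lets us take both matrices diagonal with sorted entries. Generate both samples from the same standard Gaussian matrix. Let $Y=\sqrt N\|\hat\Sigma_N-\Sigma\|$, and define $Y'$ similarly.

Fix $J$, padding with zeros so that $d\ge2J$. Let $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_J)$ and $t=\sum_{i>J}\sigma_i$, and note that $\sigma_{J+1}=O(1/J)$. Split $\sqrt N(\hat\Sigma_N-\Sigma)$ into blocks after coordinate $J$.

- The upper left block is $\Lambda^{1/2}W\Lambda^{1/2}$, where $W$ is a tight $J\times J$ matrix common to both samples.
- The lower right block has expected norm $O(J^{-1/2}+N^{-1/2})$, by Fact 1.
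- Given the first $J$ coordinates, the lower left block $B$ has independent $\mathcal N(0,\sigma_i\hat\Lambda)$ rows, where $\hat\Lambda=\Lambda+o_{\mathbb P}(1)$ is the sample covariance of those coordinates. Hence $\mathbb E\|B^\top B-t\hat\Lambda\|_F^2\le2\,\mathbb E(\operatorname{tr}\hat\Lambda)^2\sum_{i>J}\sigma_i^2=O(1/J)$.

Once the lower right block is deleted, polar decomposition shows that replacing $B$ by $(B^\top B)^{1/2}$ preserves the norm. Also, $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for positive semidefinite $P,Q$. Therefore
$$Y=\left\|\begin{pmatrix}\Lambda^{1/2}W\Lambda^{1/2}&(t\Lambda)^{1/2}\\(t\Lambda)^{1/2}&0\end{pmatrix}\right\|+\Delta_J+o_{\mathbb P}(1),\qquad\mathbb E|\Delta_J|=O(J^{-1/4}).$$
The same expansion holds for $Y'$, with $\Lambda'-\Lambda\to0$ and $t'-t\to0$. Letting $n$ and then $J$ grow gives $Y-Y'\to0$ in probability.

It remains to pass to quantiles. Let $Q$ be the quantile function of $Y$, which is bounded at each fixed $z\in(0,1)$ by Fact 1. On $\{Y\le Q(z)\}$, perturbing the Gaussian matrix by at most $\rho$ in Frobenius norm increases $Y$ by at most
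$$2\rho\big(1+Q(z)/\sqrt N\big)^{1/2}+\rho^2/\sqrt N\le3\rho$$
for large $n$. With $\Phi$ the standard normal distribution function, Gaussian isoperimetry gives
$$Q\big(\Phi(\Phi^{-1}(z)+\rho)\big)\le Q(z)+3\rho.$$
Thus $Q$ is asymptotically equicontinuous at $1-\alpha$, and the $(1-\alpha)$-quantiles of $Y$ and $Y'$ differ by $o(1)$. They are bounded away from zero, because $Y\ge|W_{11}|$ and $W_{11}$ converges in law to $\mathcal N(0,2)$. ∎

### A.4 Lemmas for the pilot

Throughout this section, normalize $s_n=1$, so that $\sigma_1<1$ and $\operatorname{tr}\Sigma^2\le n$. Define $x(s)=s(1+\Psi(s)/n)$. For $s\ge1$, equation (2.1) gives
$$x'(s)=1-\frac1n\sum_i\frac{\sigma_i^2}{(s-\sigma_i)^2}\in[1-s^{-2},\,1],\qquad x'(1)=0.\tag{A.6}$$
The function $\hat s$ increases from 0 to $\infty$ on $(\ell_1,\infty)$. Denote its inverse by $\hat x$. Since $\hat s'(x)=\hat s(x)^2\frac1n\sum_j(x-\ell_j)^{-2}$, we have
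$$1\le\hat s'(x)\le\frac{\hat s(x)}{x-\ell_1}.\tag{A.7}$$

**Lemma 5.** *For each fixed $s>1$, we have $\hat x(s)-x(s)=o_{\mathbb P}(1)$. In addition, $\ell_1-x(1)=o_{\mathbb P}(1)$.*

*Proof.* Write $K=\frac1n\sum_i\sigma_iz_iz_i^\top$, where the $z_i$ are the columns of $Z$. For fixed $\beta\in(0,1)$ and $v$ uniform on the unit sphere of $\mathbb R^n$, put
$$\mathcal I=\mathbb E_v\exp(n\beta\,v^\top Kv/2).$$
We evaluate $\log\mathcal I$ first in terms of $\Sigma$, and then in terms of $K$.

*Step 1: the population formula.* We have $\mathbb E\mathcal I=\prod_i(1-\beta\sigma_i)^{-1/2}$. The ratio $L=\mathcal I/\mathbb E\mathcal I$ is the density of $Z+v\xi^\top$ relative to $Z$, where $\xi\sim\mathcal N(0,D)$ and $D$ is diagonal with entries $\beta\sigma_i/(1-\beta\sigma_i)$.

By (A.6), $\operatorname{tr}D^2\le\beta^2n$. Also $\|D\|\le\beta/(1-\beta)$, so Chebyshev's inequality gives $\mathbb P(\xi^\top D\xi\le\beta n)\to1$. Since $\mathbb Ee^{\lambda v^\top v'}\le e^{\lambda^2/(2n)}$, Lemma 1 applies to the transposed matrices, with $\tau=1/n$ and $\theta=\beta$. The event $\{L\ge1/2\}$ has probability at least $1/2$ under the law with density $L$. Hence $\liminf\mathbb P(L\ge1/2)>0$.

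Next, $\nabla_Z\log\mathcal I=\beta PZ\Sigma$, where $P$ is a weighted average of the matrices $vv^\top$. In particular, $\|P\|_F\le1$. The Gaussian Poincaré inequality and Fact 1, applied to $\Sigma^2$, give
$$\operatorname{var}(\log L)\le\mathbb E\|Z\Sigma\|^2=O(n).$$
Thus $n^{-1}\log L$ concentrates around its mean. That mean is at most 0 by Jensen's inequality, and at least $-o(1)$ by the preceding paragraph. Consequently,
$$\tfrac2n\log\mathcal I+\log\beta=H(\beta)+o_{\mathbb P}(1),\qquad H(\beta)=\log\beta-\tfrac1n\sum_i\log(1-\beta\sigma_i).\tag{A.8}$$

*Step 2: the sample formula.* Fix $K$ and put $x=\hat x(1/\beta)$. The numbers $t_j=1/(n\beta(x-\ell_j))$ sum to 1, and the largest is $t_1\ge1/n$. Let $f$ be the density of $\sum_jt_jG_j^2$, for independent standard Gaussian variables $G_j$. Polar coordinates give
$$f(\rho)=c_n\,\rho^{n/2-1}\prod_j\big(\beta(x-\ell_j)\big)^{1/2}\ \mathbb E_ve^{-\rho n\beta(x-v^\top Kv)/2}.$$
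Here $c_n=(n/2)^{n/2}/(n/2-1)!$, and $\frac2n\log c_n\to1$ by Stirling's formula.

We claim that $\log f(1)=o(n)$, uniformly in $K$. The function $f(\rho)/\rho^{n/2-1}$ is decreasing, so integration over $[0,1]$ gives $f(1)\le n/2$.

For a lower bound, let $U=\sum_{j\ge2}t_jG_j^2$. Markov's inequality gives $\mathbb P(U<1)\ge t_1\ge1/n$. The lower tail bound of Laurent and Massart (2000) states that $\mathbb P\big(U\le\mathbb EU-2(z\sum_{j\ge2}t_j^2)^{1/2}\big)\le e^{-z}$. Since $\sum_jt_j^2\le t_1$, it follows that
$$0<1-U\le t_1+2\sqrt{t_1\log(2n)}$$
with probability at least $1/(2n)$. On this event, the density of $t_1G_1^2$ at $1-U$ is at least $(2\pi e)^{-1/2}e^{-\sqrt{n\log(2n)}}$. This proves the claim, and therefore
$$\tfrac2n\log\mathcal I+\log\beta=\hat H(\beta)+o(1),\qquad\hat H(\beta)=\min_{x>\ell_1}\Big\{\beta x-\tfrac1n\sum_j\log(x-\ell_j)\Big\}-1.\tag{A.9}$$

*Step 3: differentiation.* By (A.8) and (A.9), $\hat H(\beta)-H(\beta)=o_{\mathbb P}(1)$ for each fixed $\beta\in(0,1)$. The function $\hat H$ is concave, with derivative $\hat x(1/\beta)$. Also $H'(\beta)=x(1/\beta)$, which is locally Lipschitz uniformly in $n$, by (A.6). Bounding $\hat H'$ between its left and right difference quotients proves the first assertion.

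*Step 4: the largest eigenvalue.* For each $h>0$, we have $\ell_1<\hat x(1+h)\le x(1)+h+o_{\mathbb P}(1)$. For the reverse bound, consider two cases.

Suppose first that $\sigma_1\le1-c$ for a constant $c>0$. Then $x''\le2/c$ on $[1,\infty)$, and so $x(1+2h)-x(1+h)\le4h^2/c$. Integrating the upper bound in (A.7) gives
$$\hat x(1+h)-\ell_1\le\frac{\hat x(1+2h)-\hat x(1+h)}{\log\frac{1+2h}{1+h}}=O(h)+o_{\mathbb P}(1).$$
As $h$ is arbitrary, $\ell_1\ge x(1)-o_{\mathbb P}(1)$.

Suppose next that $\sigma_1\to1$. Fix a small $h>0$, put $x_0=x(1)-h$, and consider the event $\mathcal A=\{\ell_1\le x_0-h\}$. Let $K_-=K-\sigma_1z_1z_1^\top/n$, which is independent of $z_1$. On $\mathcal A$, we have $K_-\preceq(x_0-h)I$ and
$$\frac{\sigma_1}n\,z_1^\top(x_0I-K_-)^{-1}z_1<1.$$
Given any such $K_-$, this quadratic form has variance at most $2/(nh^2)$. On $\mathcal A$, interlacing shows that its conditional mean is within $1/(nh)$ of $\sigma_1/\hat s(x_0)$. Hence $\hat s(x_0)\ge1-o_{\mathbb P}(1)$ on $\mathcal A$.

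However, $\hat x(1+h/2)\ge x_0+h-o_{\mathbb P}(1)$ and $\hat s'\ge1$. These give $\hat s(x_0)\le1-h/2+o_{\mathbb P}(1)$ on $\mathcal A$. Therefore $\mathbb P(\mathcal A)\to0$. ∎

**Lemma 6.** *Uniformly in $N$,*
$$1-o_{\mathbb P}(1)\le\frac{\hat e_N}{\inf_{s\ge1}E_N(s)}\le\frac1{1-\eta}+o_{\mathbb P}(1).$$

*Proof.* Define $\hat\Psi(s)=\Psi(\hat x(s);\hat\Sigma_n)=n(\hat x(s)/s-1)$. By (A.7), $s\hat\Psi(s)=n(\hat x(s)-s)$ is nonincreasing, and its limit at infinity is $\operatorname{tr}\hat\Sigma_n$.

We first show that $\hat\Psi(s)/\Psi(s)\to1$ in probability for each fixed $s>1$. If $\operatorname{tr}\Sigma/n$ is bounded away from zero, this follows from Lemma 5 and the bound $\Psi(s)\ge\operatorname{tr}\Sigma/s$. If $\operatorname{tr}\Sigma/n\to0$, then Fact 1 gives $\|\hat\Sigma_n-\Sigma\|=o_{\mathbb P}(1)$, and Lemma 5 gives $\hat x(s)=s+o_{\mathbb P}(1)$. The assertion then follows from Lemma 2(a) and the bound $|(\log\Psi)'(s)|\le1/(s-1)$.

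By Lemma 2(b), it follows that
$$s\,g(\hat\Psi(s)/N)=(1+o_{\mathbb P}(1))\,E_N(s)\tag{A.10}$$
uniformly over $N$ and $s\ge1+\eta^2/2$.

Now $\hat e_N$ is the infimum of the left side of (A.10) over
$$\mathcal S=\{s>0:\ (\hat x(s)-\ell_1)/s\ge\eta^2\}.$$
The ratio defining $\mathcal S$ is nondecreasing in $s$, by (A.7). For fixed $s>1$, Lemma 5 and integration of (A.6) give
$$(1-1/s)^2-o_{\mathbb P}(1)\le\frac{\hat x(s)-\ell_1}s\le1-1/s+o_{\mathbb P}(1).$$
Hence, for any fixed $s_0>1/(1-\eta)$, with probability tending to 1,
$$[s_0,\infty)\subset\mathcal S\subset[1+\eta^2/2,\infty).$$
The second inclusion and (A.10) give the lower bound in the lemma. The first inclusion gives the upper bound, because $\inf_{s\ge s_0}E_N(s)\le s_0\inf_{s\ge1}E_N(s)$ by (A.1). ∎
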